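# A Müntz-type theorem for proximal point algorithms with arbitrary steps

Claude

*Autonomous unpublished manuscript*

**Abstract** We study algorithms in a real Hilbert space which evaluate the resolvents $J_{\beta_1},J_{\beta_2},\dots$ of a maximal monotone operator exactly, once each and in a prescribed order, and which may combine all earlier results linearly. For $\theta\in[0,\pi/2]$ we consider the class of possibly nonlinear, multivalued operators of angle at most $\theta$ that have a zero, and we put $\gamma=2-2\theta/\pi$. In infinite dimension, an algorithm whose outputs converge strongly to a zero for every operator of this class exists if and only if $\sum\beta_n^{1/\gamma}=\infty$. The outputs are a prescribed subsequence of the iterates. The steps must be known in advance, but they need not be monotone, regular or bounded away from zero. The best worst-case residual after $n$ steps has order $(\sum_{k\le n}\beta_k^{1/\gamma})^{-\gamma}$, with constants depending only on $\theta$. For maximal monotone operators that are $m$-cyclically monotone, the criterion reads $\sum\beta_n^{m/(2m-2)}=\infty$.

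**Keywords** Proximal point algorithm · prox-Tikhonov algorithm · Vanishing steps · Sectorial operator · Cyclic monotonicity · Strong convergence · Müntz condition

**Mathematics Subject Classification** 47J25 · 47H05 · 30C30 · 90C25

## 1 Introduction

Throughout, $H$ is a real Hilbert space, whose scalar product and norm are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. An operator $A:D(A)\subset H\to2^H$, identified with its graph, is monotone when
$$\langle a-a',y-y'\rangle\ge0\quad\text{for all }(y,a),(y',a')\in A,$$
and maximal monotone when it also has no proper monotone extension. Its resolvents $J_\beta=(I+\beta A)^{-1}$, $\beta>0$, are then nonexpansive maps on all of $H$. We write $F=A^{-1}(0)$ and, when $F\ne\emptyset$, denote the projection onto $F$ by $P_F$.

Rockafellar [15] proved that the iteration $x_{n+1}=J_{\beta_n}x_n$ converges weakly to a point of $F$ if $F\neq\emptyset$ and
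$$\text{(C1)}\quad\liminf_{n\to\infty}\beta_n>0.$$
In 1978, Brézis and Lions [6] weakened this to $\sum\beta_n^2=\infty$, and for subdifferentials to
$$\text{(C2)}\quad\sum_{n=1}^\infty\beta_n=\infty.$$
To obtain strong convergence, Kamimura and Takahashi [9] and Xu [19] used the Halpern-type process
$$x_{n+1}=\alpha_nu+(1-\alpha_n)J_{\beta_n}x_n, \tag{1}$$
with $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\beta_n\to\infty$. Boikanyo and Moroşanu [4] exploited its equivalence with the prox-Tikhonov process
$$x_{n+1}=J_{\beta_n}(\alpha_nu+(1-\alpha_n)x_n), \tag{2}$$
and proved convergence to $P_Fu$ under (C1) and various regularity conditions on the parameters. Wang and Cui [17] later removed the regularity conditions.

Remark 4 and Example 1 of [4] show what may happen without (C1). For $\beta_n=1/n$ and $\alpha_n=1/(n+2)$, the iterates still converge, but their limit is not a zero. If (C2) fails, no choice of $\alpha_n$ can help: for $A=I$ on $\mathbb R$ and $x_1=u=1$, process (1) stays above $\prod(1+\beta_k)^{-1}>0$. This leads to a question about the steps themselves. *For which sequences $\{\beta_n\}$ does a strongly convergent proximal point algorithm exist at all?*

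To make the question precise, consider the processes
$$x_n=u+\sum_{j<n}c_{nj}a_j,\qquad y_n=J_{\beta_n}x_n,\qquad a_n=\frac{x_n-y_n}{\beta_n}\in Ay_n\qquad(n\ge1), \tag{3}$$
with real coefficients $c_{nj}$. They include (1) and (2) started at $u$, together with their relaxed and inertial variants.

The aim of this paper is to answer the question for the classes $\mathcal A_\theta$ of operators of angle at most $\theta$, defined in Sect. 2. Subdifferentials belong to $\mathcal A_0$, and $\mathcal A_{\pi/2}$ consists of all maximal monotone operators. The $m$-cyclically monotone and the angle-bounded ones lie in between. Put
$$\gamma=2-\frac{2\theta}{\pi},\qquad\sigma_n=\sum_{k=1}^n\beta_k^{1/\gamma},\qquad S_n=\sigma_n^\gamma. \tag{4}$$
In infinite dimension, the necessary and sufficient condition is
$$\text{(C3)}\quad\sum_{n=1}^\infty\beta_n^{1/\gamma}=\infty$$
(Theorem 5), and the optimal residual has order $1/S_n$ (Theorems 3 and 4). The coefficients we construct depend on $\theta$ and on the whole sequence of steps. Convergence is proved along a subsequence determined by the same data.

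The closest earlier results concern the two extreme angles. For subdifferentials, Güler [7] obtained the rate $(\sum_{k\le n}\sqrt{\beta_k})^{-2}$ for function values. For general maximal monotone operators and constant steps, Kim [10] and Lieder [12] obtained the residual $O(1/n)$, and Park and Ryu [14] proved its optimality. Jiang and Yoon [8] analyze an anchored proximal method with variable steps.

For linear operators, (C3) is the natural guess. For bounded steps it expresses the failure of the Blaschke condition for the poles $-1/\beta_n$ in the exterior of a sector, as in Müntz-type theorems on rational approximation; see [16]. Spectral arguments, however, give only local results for nonlinear operators [3], and the global acceleration in [11] requires separate access to a gradient part and a remainder. Moreover, nonlinear resolvents do not commute, so it is not evident that the order of the steps should be irrelevant.

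Our proof uses multipliers and their triangular factorization, in the spirit of Zames and Falb [20]. The multiplier is the conductance matrix of a Hall plate, a boundary value problem treated by conformal mapping in [18]. Each step corresponds to one contact of the plate. The essential point is to place the contacts so that the factorization fits an arbitrary sequence of steps. We do this with an explicit estimate for slit wedges (Lemma 4), an inequality of Marcinkiewicz–Carleson type (cf. [21]) and Brouwer's theorem. We then use recursive regularization, an idea found in [1].

## 2 Preliminaries

Fix $\theta\in[0,\pi/2]$. We shall use the standard inequality
$$\|J_\lambda x-z\|^2+\|x-J_\lambda x\|^2\le\|x-z\|^2\qquad(z\in F), \tag{5}$$
and the fact that $J_\lambda u\to P_Fu$ strongly as $\lambda\to\infty$ when $F\ne\emptyset$ (see, e.g., Theorem 1 and Remark 1 of [4]).

A linear map $N$ is *$\theta$-sectorial* if, for all $v,w$ in its domain, $\langle Nv,v\rangle\ge0$ and
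$$\cos\theta\,|\langle Nv,w\rangle-\langle Nw,v\rangle|\le\sin\theta\,\big(\langle Nv,v\rangle+\langle Nw,w\rangle\big). \tag{6}$$
Equivalently, the numerical range of its complexification lies in the sector $|\arg\zeta|\le\theta$.

A maximal monotone operator $A$ has *angle at most $\theta$*, written $A\in\mathcal A_\theta$, if finite parts of its graph can be approximated by smooth maps with such derivatives. Precisely, given finitely many $(y_j,a_j)\in A$ and $\delta>0$, there must exist a finite-dimensional subspace $E\subset H$, points $y_j'\in E$ and a $C^1$ map $T:E\to E$ such that every $T'(x)$ is $\theta$-sectorial and
$$\|y_j'-y_j\|+\|Ty_j'-a_j\|<\delta\quad\text{for all }j.$$

**Lemma 1** (i) *Let $A\in\mathcal A_\theta$, and let $B:H\to H$ be a Lipschitz $C^1$ map with $\theta$-sectorial derivatives. Then $A+B\in\mathcal A_\theta$.*

(ii) *A densely defined, linear, $\theta$-sectorial maximal monotone operator belongs to $\mathcal A_\theta$.*

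*Proof* In (i), the sum is maximal because $B$ is monotone and Lipschitz. Take $E,T,y_j'$ for $A$, enlarge $E$ to a finite-dimensional space $E'$ containing the $By_j'$, and use the map $TP_E+P_{E'}B$ on $E'$. In (ii), take $E\subset D(A)$ containing the $y_j$ and points close to the $a_j$, and let $T=P_EA|_E$. □

Next we consider partitions $0=t_0<\dots<t_n=1$. Let $\tau_k$ be the midpoint and $2\ell_k$ the length of the cell $[t_{k-1},t_k]$. The function
$$\omega(d)=\int_0^1\frac{s(1+s)}{(d+1+s)^2}\,ds\qquad(d\ge0)$$
is decreasing, with $\omega(0)=1-\ln2<1/3$ and $\int_0^\infty\omega=1/2$. Since $e^x-1\le3x/2$ on $[0,2/3]$,
$$\int_0^\infty\big(e^{2\omega}-1\big)\le\frac32. \tag{7}$$
It is essential below that this constant is less than $2$. Put
$$Z_k^+=\exp\sum_{j=k}^n\omega\Big(\frac{t_{j-1}-t_{k-1}}{\ell_j}\Big),\qquad Z_r^-=\exp\sum_{j=1}^r\omega\Big(\frac{t_r-t_j}{\ell_j}\Big),$$
$$\Phi_k=Z_k^+\min_{0\le r<k}\frac{t_k-t_r}{\ell_k}\,Z_r^-.$$

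**Lemma 2** *There is an absolute constant $C_0$ such that, for any positive $h_1,\dots,h_n$ with sum $1$, some partition satisfies $\ell_k\Phi_k\le C_0h_k$ for all $k$.*

*Proof* We first show that every partition satisfies
$$\sum_k\ell_k\Phi_k\le C_0. \tag{8}$$
For $s\le t_{k-1}$ let $Q_k(s)=\exp\big(2\sum_{j\ge k}\omega((t_{j-1}-s)/\ell_j)\big)$, and let $Q_{n+1}=1$. These functions are nondecreasing, so (7) gives
$$\int_0^{t_{k-1}}Q_k\le\int_0^{t_{k-1}}Q_{k+1}+\tfrac32\ell_kQ_{k+1}(t_{k-1})\le\int_0^{t_k}Q_{k+1}-\tfrac12\ell_kQ_{k+1}(t_{k-1}).$$
Summing and using $(Z_k^+)^2\le2Q_{k+1}(t_{k-1})$, we get $\sum\ell_k(Z_k^+)^2\le4$. By reflection, $\sum\ell_k(Z_k^-)^2\le4$ as well.

Let $Z$ equal $Z_r^-$ on the $r$th cell, $Z_0^-=1$ on $[-1,0]$, and $0$ elsewhere. Then $\|Z\|_{L^2}\le3$. For almost every $s\in(t_{k-1}-2\ell_k,t_{k-1})$ we have $Z(s)=Z_r^-$ for some $r<k$ with $t_k-t_r\le4\ell_k$. Averaging over these $s$ shows that $\Phi_k\le8Z_k^+Z^*$ throughout the $k$th cell, where $Z^*$ is the uncentered maximal function of $Z$. The Cauchy–Schwarz and Hardy–Littlewood inequalities now give (8).

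Each $\Phi_k$ is continuous in $(\ell_1,\dots,\ell_n)$, and $2\le\Phi_k\le2e^{n/3}$. Hence, for small $\delta>0$, the map
$$(\ell_k)\mapsto\Big(\frac{h_k/\Phi_k}{2\sum_jh_j/\Phi_j}\Big)$$
sends the simplex $\{\ell_k\ge\delta,\ \sum2\ell_k=1\}$ into itself. By Brouwer's theorem it has a fixed point. At this point $\ell_k\Phi_k/h_k$ is independent of $k$, and by (8) it is at most $C_0$. □

A real matrix $M=(M_{jk})_{0\le j,k\le n}$ is called *admissible* if
$$\sum_{j,k=0}^nM_{jk}\langle a_j-a,y_k-z\rangle\ge0 \tag{9}$$
for every $A\in\mathcal A_\theta$ and all $(y_0,a_0),\dots,(y_n,a_n),(z,a)\in A$. By approximation, it suffices to check (9) for the smooth maps $T$. Taking $A=I$ shows that $M+M^\top$ is positive semidefinite.

We shall use factorizations
$$M=R^\top DL,\qquad q=L\mathbf 1, \tag{10}$$
where $L,R$ are lower triangular with unit diagonal, $D=\operatorname{diag}(D_0,\dots,D_n)$ is positive, and $\mathbf 1=(1,\dots,1)^\top$.

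We now construct admissible matrices for $\theta>0$. Put $\rho=\gamma/2\in[1/2,1)$. Fix a partition and $\varepsilon\in(0,1)$, and set $\tau_{n+1}=1+\varepsilon$, $t_{n+1}=2$. The *contacts* are
$$K_0=(-\infty,0],\qquad K_j=[\tau_j,t_j]\quad(1\le j\le n+1).$$
For $\mathcal J\subset\{1,\dots,n+1\}$ define, on the upper half-plane $\mathbb C_+$,
$$X_{\mathcal J}(\zeta)=\zeta^{\rho-1}\prod_{j\in\mathcal J}(\zeta-\tau_j)^{-\rho}(\zeta-t_j)^{\rho-1},$$
with all arguments in $[0,\pi]$.

Suppose that $f'=PX_{\mathcal J}$ for a real polynomial $P$, and write $f=v+e^{i\pi\rho}\tilde v$ with $v,\tilde v$ real. The singularities are integrable, so $f$ is continuous up to $\mathbb R$. On $K_0$ and on each $K_j$ with $j\in\mathcal J$, the function $e^{-i\pi\rho}f'$ is real, so $v$ is constant. On each remaining interval of $\mathbb R$, $f'$ is real, so $\tilde v$ is constant.

By the Cauchy–Riemann equations, $\nabla\tilde v$ is $\nabla v$ rotated through the angle $\theta$. Stokes' formula therefore reads
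$$\mathcal E(v,\psi):=\iint_{\mathbb C_+}\big[\sin\theta\,\nabla\psi\cdot\nabla v+\cos\theta\,(\partial_1\psi\,\partial_2v-\partial_2\psi\,\partial_1v)\big]=\int_{\mathbb R}\psi\,d\tilde v. \tag{11}$$
Here $\psi$ is bounded, continuous up to $\mathbb R$ and locally Lipschitz in $\mathbb C_+$, with $\nabla\psi\in L^2$. We also assume either that $\psi$ has bounded support or that $\deg P<|\mathcal J|$, in which case $f'=O(|\zeta|^{\rho-2})$ at infinity. To justify (11), integrate over $\{\operatorname{Im}\zeta>\delta\}$ and let $\delta\to0$. Note that, when $\deg P<|\mathcal J|$,
$$\mathcal E(v,v)=\sin\theta\,\|\nabla v\|_2^2,\qquad|\mathcal E(v,\psi)|\le\|\nabla v\|_2\|\nabla\psi\|_2. \tag{12}$$

Take $\mathcal J=\{1,\dots,n+1\}$ and $\deg P\le n$. The resulting functions $v$, constants included, form a space of dimension $n+2$. By (11) and (12), only $v=0$ vanishes on all contacts. So this space has a basis $w_0,\dots,w_{n+1}$ with $w_k|_{K_j}=\delta_{jk}$, and $\sum w_k=1$. Define
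$$M_{jk}=\int_{K_j}d\tilde w_k\qquad(0\le j,k\le n). \tag{13}$$

**Lemma 3** *The matrix (13) is admissible and has a factorization (10). Moreover,*
$$\mathbf 1^\top M\mathbf 1\ge\frac{\sin\theta}{2\pi}\ln\frac1\varepsilon,\qquad D_0\le\frac{15}{\sin\theta},\qquad D_k\le\frac8{\varepsilon^2\sin\theta}\quad(k\ge1).$$

*Proof* Let $T$ be a $C^1$ map with $\theta$-sectorial derivatives. Put $Y=z+\sum_{k\le n}w_k(y_k-z)$, and apply (11) coordinatewise with $v=Y$ and $\psi=T(Y)-Tz$. The right-hand sides add up to the sum in (9). With $N=T'(Y)$, the integrands on the left add up to
$$\sin\theta\big(\langle N\partial_1Y,\partial_1Y\rangle+\langle N\partial_2Y,\partial_2Y\rangle\big)+\cos\theta\big(\langle N\partial_1Y,\partial_2Y\rangle-\langle N\partial_2Y,\partial_1Y\rangle\big).$$
This is nonnegative by (6), so $M$ is admissible. By (12), $M+M^\top$ is positive definite, and Gaussian elimination starting from the last index gives (10).

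We have $\mathbf 1^\top M\mathbf 1=\sin\theta\,\|\nabla w_{n+1}\|_2^2$. Consider the semicircles with center $1+\varepsilon/2$ and radius $r\in[\varepsilon/2,1/2]$. Their right endpoints lie in $K_{n+1}$. If the left endpoint also lies in a contact, the integral of $|\nabla w_{n+1}|^2$ along the semicircle is at least $1/(\pi r)$. Each contact in $[0,1]$ is the right half of its cell, so these radii carry at least half of the measure $dr/r$. This proves the first estimate.

Let $\xi=L^{-1}e_k$, where $e_k$ is the $k$th coordinate vector, and let $v=\sum\xi_jw_j$. Then $\xi_j=0$ for $j<k$, $\xi_k=1$, $(M\xi)_k=D_k$, and $(M\xi)_j=0$ for $j>k$. Suppose $\psi$ is constant on every contact, equals $1$ on $K_k$, and vanishes on $K_{n+1}$ and on $K_j$ for $j<k$. Then $D_k=\mathcal E(v,v)=\mathcal E(v,\psi)$, so (12) gives
$$D_k\le\|\nabla\psi\|_2^2/\sin\theta.$$

Let $p(s)$ be the length of $[0,s]\setminus(K_1\cup\dots\cup K_n)$. For $s\ge t_k$ we have $p(s)-p(t_k)\ge(s-t_k)/2$. For $k\ge1$, let $\psi_0$ vanish up to $t_{k-1}$, rise linearly to $1$ at $\tau_k$, equal $1$ on $K_k$, and equal
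$$\Big(1-\frac{p(s)-p(t_k)}{\varepsilon\ell_k}\Big)_+\qquad(s\ge t_k).$$
Then $\psi(\zeta)=\psi_0(\operatorname{Re}\zeta)(1-\operatorname{Im}\zeta/\ell_k)_+$ has the required values, and $\|\nabla\psi\|_2^2\le8/\varepsilon^2$.

For $k=0$, let $\psi_0$ equal $0$, $2p$, $1$ and $(3-s)_+$ on $K_0$, $[0,1]$, $[1,2]$ and $[2,\infty)$, respectively. Then $\psi(\zeta)=1-\psi_0(\operatorname{Re}\zeta)(1-\operatorname{Im}\zeta)_+$ satisfies $\|\nabla\psi\|_2^2\le15$. □

The next lemma is the main estimate.

**Lemma 4** *For the matrix (13) and $1\le k\le n$,*
$$|q_k|\le\frac8{\varepsilon^2\sin\theta}\,(\ell_k\Phi_k)^\rho.$$

*Proof* Fix $0\le r<k$, and put $t=t_r$ and $\mathcal J=\{1,\dots,r\}\cup\{k,\dots,n\}$. For $j\in\mathcal J$, let $d_j$ be the distance from $t$ to the $j$th cell, and let $E_j$ be the open half of that cell farther from $t$.

*Step 1: a comparison function.* A real polynomial $P$ satisfying
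$$\int_{E_j}P\,|X_{\mathcal J}|=0\qquad(j\in\mathcal J)$$
has a zero in every $E_j$. There is thus no nonzero solution of degree less than $|\mathcal J|$. By linear algebra there is a monic solution of degree $|\mathcal J|$, and it has exactly one simple zero in each $E_j$. Put
$$f(\zeta)=\rho\int_t^\zeta PX_{\mathcal J}=V+e^{i\pi\rho}\tilde V.$$

Follow $\arg f'$ along $\mathbb R$ from right to left. Off the closures of the $E_j$, we find $f'>0$ to the right of $t$ and $e^{-i\pi\rho}f'<0$ to its left. Across $E_j$ with $j\ge k$, the function $V$ is constant, while $\tilde V$ first increases and then decreases to its initial value. For $j\le r$, the roles of $V$ and $\tilde V$ are exchanged.

Hence $V,\tilde V\ge0$ on $\mathbb R$, the function $V$ is positive and nondecreasing on $(t,\infty)$, and $\tilde V>0$ on $(-\infty,t)$. Since $f(\zeta)/\zeta^\rho\to1$ at infinity and $\rho<1$, both functions are the Poisson integrals of their boundary values. Thus $f$ vanishes only at $t$, and $0\le\arg f\le\pi\rho$.

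We may therefore write
$$\log\frac{f(\zeta)}{(\zeta-t)^\rho}=U+i\vartheta,\qquad|\vartheta|\le\pi.$$
This function is continuous up to $\mathbb R$ and analytic near $t$. By reflection it is also analytic at infinity, where it vanishes. On $\mathbb R$, the function $\vartheta$ vanishes off $\bigcup E_j$ and satisfies $(s-t)\vartheta(s)\ge0$. The Schwarz formula
$$U(\zeta)+i\vartheta(\zeta)=\frac1\pi\int_{\mathbb R}\frac{\vartheta(s)}{s-\zeta}\,ds$$
gives
$$U(t+iy)\le\Lambda:=\frac1\pi\int_{\mathbb R}\frac{|\vartheta(s)|}{|s-t|}\,ds\quad(y>0),\qquad U(s)\ge\ln\frac{s-1}s\quad(s>1). \tag{14}$$

*Step 2: a bound for $\Lambda$.* On $E_j$, the point $f$ moves along a line that misses the origin, so $\ln|f|$ is a smooth function of $\vartheta$. As $\vartheta$ vanishes at both ends of $E_j$, we have $\int_{E_j}\vartheta\,d\ln|f|=0$. Stokes' formula now yields
$$\iint_{\mathbb C_+}|\nabla\vartheta|^2=-\int_{\mathbb R}\vartheta\,dU=\rho\int_{\mathbb R}\frac{\vartheta(s)}{s-t}\,ds=\pi\rho\Lambda.$$
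By Douglas' formula, the same Dirichlet integral equals
$$\frac1{2\pi}\iint_{\mathbb R^2}\frac{(\vartheta(s)-\vartheta(s'))^2}{(s-s')^2}\,ds\,ds'.$$
Keep only the pairs with one point in $E_j$ and the other in the remaining half of the same cell, where $\vartheta=0$. Writing $x=|s-\tau_j|$, we obtain
$$\sum_{j\in\mathcal J}\int_{E_j}\vartheta(s)^2\,\frac{\ell_j}{x(x+\ell_j)}\,ds\le\pi^2\rho\Lambda.$$
On $E_j$ we have $|s-t|=d_j+\ell_j+x$. The Cauchy–Schwarz inequality therefore gives
$$(\pi\Lambda)^2\le\pi^2\rho\Lambda\sum_{j\in\mathcal J}\int_0^{\ell_j}\frac{x(x+\ell_j)}{\ell_j(d_j+\ell_j+x)^2}\,dx=\pi^2\rho\Lambda\sum_{j\in\mathcal J}\omega(d_j/\ell_j).$$
Since $\omega$ is decreasing, $e^\Lambda\le(Z_r^-Z_k^+)^\rho$.

The half-line $[t_k,\infty)$ has harmonic measure $1/4$ at the point $t+i(t_k-t)$, and $V\le|f|/\sin\theta$. Together with (14), this shows that
$$V|_{K_k}\le\frac4{\sin\theta}\big((t_k-t_r)Z_r^-Z_k^+\big)^\rho,\qquad V\ge\frac{\varepsilon^2}2\ \text{ on }K_{n+1}. \tag{15}$$

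*Step 3: comparison.* Choose $\xi$ with $\xi_j=0$ for $j<k$ and $(L(\mathbf 1-\xi))_j=0$ for $j\ge k$. Then $\xi_k=q_k$, and $(M(\mathbf 1-\xi))_j=0$ for $j\ge k$. So the function $v=w_{n+1}+\sum_{j\le n}\xi_jw_j$ satisfies $\int_{K_j}d\tilde v=0$ for $k\le j\le n$. It is continuous at infinity and vanishes on $K_0$, so it tends to $0$ at infinity.

Let $w=\pm v-2\varepsilon^{-2}V$. Take $\delta>0$ and a $C^1$ function $\chi$ with $\chi=0$ on $(-\infty,\delta]$ and $\chi'>0$ on $(\delta,\infty)$. Then $\psi=\chi(w)$ has bounded support and vanishes on $K_{n+1}$ and on $K_j$ for $j<k$. On each other contact, $\psi$ is constant and $\int d\tilde w=0$. Off the contacts, $d\tilde w=0$.

Applying (11) to $v$ and $V$, we get $\iint\chi'(w)|\nabla w|^2=0$. Thus $\psi=0$, and letting $\delta\to0$ gives $w\le0$. In particular, $|q_k|\le2\varepsilon^{-2}V|_{K_k}$. Use (15) and minimize over $r$. □

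**Theorem 1** *For every $\theta\in[0,\pi/2]$ and $\eta\in(0,1)$ there is $K=K(\theta,\eta)$ with the following property. For any $n$ and any $\beta_1,\dots,\beta_n>0$, there is an admissible matrix with a factorization (10) such that*
$$\mathbf 1^\top M\mathbf 1=1,\qquad D_0\le\eta,\qquad D_kq_k^2\le K\beta_k/S_n\quad(1\le k\le n).$$

*Proof* Let $\theta>0$. Choose $\varepsilon$ so small that the first bound in Lemma 3 is at least $15/(\eta\sin\theta)$. Choose the partition by Lemma 2, with $h_k=\beta_k^{1/\gamma}/\sigma_n$. Lemmas 3 and 4 give
$$D_kq_k^2\le Kh_k^{2\rho}=K\beta_k/S_n.$$
Now divide $M$ by $\mathbf 1^\top M\mathbf 1\ge1$. This divides $D$ by the same number and leaves $q$ unchanged.

For $\theta=0$ we use weights like those in [7]. Put $\sigma_0=0$ and $D_k=(\sqrt\eta+(1-\sqrt\eta)\sigma_k/\sigma_n)^2$. Let $M_{kk}=D_k$ and $M_{k,k-1}=-D_{k-1}$, with all other entries zero. Then $R=I$ and
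$$D_kq_k^2=(D_k-D_{k-1})^2/D_k\le4\beta_k/S_n.$$
If $T$ has $0$-sectorial derivatives, then $T-Tz=\nabla\phi$ for a convex $\phi\ge0$ with $\phi(z)=0$. By convexity, row $k\ge1$ contributes at least $D_k\phi(y_k)-D_{k-1}\phi(y_{k-1})$ to (9), and row $0$ contributes at least $D_0\phi(y_0)$. The total is at least $\phi(y_n)\ge0$. □

## 3 Main results

For $A\in\mathcal A_\theta$, $u\in H$ and $\lambda>0$, put
$$B=A+\lambda^{-1}(I-u),\qquad\bar z=J_\lambda u. \tag{16}$$
By Lemma 1, $B\in\mathcal A_\theta$, and its only zero is $\bar z$. If $\beta<\lambda$, $\alpha=\beta/\lambda$ and $\beta'=\beta/(1-\alpha)$, then
$$(I+\beta'B)^{-1}x=J_\beta(\alpha u+(1-\alpha)x). \tag{17}$$
So a step $\beta<\lambda$ for $A$ provides a step $\beta'\ge\beta$ for $B$. This is the prox-Tikhonov step with constant ratio $\alpha/\beta$, the regime behind Example 1 of [4].

A computed pair $(y,a)\in A$ corresponds to $(y,b)\in B$, where $b=a+(y-u)/\lambda$. Every point constructed below is an affine combination of $u$ and earlier points $y$, plus a linear combination of earlier vectors $a$ or $b$. All our procedures, including the nested ones, therefore have the form (3). To skip a step, we take $x_n=u$ and ignore the result.

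**Lemma 5** *Let $B,\bar z$ be as in (16), let $(y_0,b_0)\in B$, and let $\eta,K$ be as in Theorem 1. Using resolvents of $B$ with arbitrary steps $\beta_1,\dots,\beta_n$, in this order, one can compute a point $\bar y$ such that*
$$\frac1\lambda\|\bar y-\bar z\|^2\le\eta\|b_0\|\,\|y_0-\bar z\|+\frac K{4S_n}\|y_0-\bar z\|^2.$$
*The coefficients depend only on $\theta$, $\eta$ and the steps.*

*Proof* Take $M$ from Theorem 1, and put $\mu=2S_n/K$ and $v_0=0$. For $k=1,\dots,n$, define
$$x_k=y_0-\sum_{j=0}^{k-1}\big(L_{kj}(y_j-y_0)+\beta_kR_{kj}b_j\big)-\mu q_kv_{k-1},$$
$$y_k=(I+\beta_kB)^{-1}x_k,\qquad b_k=\frac{x_k-y_k}{\beta_k},$$
$$s_k=\sum_{j=0}^kR_{kj}b_j,\qquad v_k=v_{k-1}+D_kq_ks_k.$$
Then $r_k:=\sum_{j\le k}L_{kj}(y_j-y_0)$ equals $-\beta_ks_k-\mu q_kv_{k-1}$. Hence
$$D_k\langle s_k,r_k\rangle=-D_k\Big(\beta_k-\frac\mu2D_kq_k^2\Big)\|s_k\|^2-\frac\mu2\big(\|v_k\|^2-\|v_{k-1}\|^2\big),$$
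and the first term on the right is nonpositive. With $d=y_0-\bar z$, the factorization (10) gives
$$\begin{aligned}\sum_{j,k}M_{jk}\langle b_j,y_k-\bar z\rangle&=D_0\langle b_0,d\rangle+\sum_{k=1}^nD_k\langle s_k,r_k+q_kd\rangle\\&\le\eta\|b_0\|\|d\|+\langle v_n,d\rangle-\frac\mu2\|v_n\|^2\\&\le\eta\|b_0\|\|d\|+\frac{\|d\|^2}{2\mu}.\end{aligned}$$
By (9) for $A$, the left-hand side is at least $\lambda^{-1}\sum M_{jk}\langle y_j-\bar z,y_k-\bar z\rangle$.

The matrix $M_s=(M+M^\top)/2$ is positive semidefinite, and $\mathbf 1^\top M_s\mathbf 1=1$. By the Cauchy–Schwarz inequality for this form, the last sum is at least $\|\bar y-\bar z\|^2$, where $\bar y=\sum_k(M_s\mathbf 1)_ky_k$. □

We first treat a finite list of steps.

**Theorem 2** *There is $c=c(\theta)>0$ with the following property. For any $\beta_1,\dots,\beta_n>0$ there are coefficients in (3) and an index $k\le n$, depending only on $\theta$ and the steps, such that*
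$$\|y_k-z\|+cS_n\|a_k\|\le3\|u-z\|$$
*for all $A\in\mathcal A_\theta$, $z\in A^{-1}(0)$ and $u\in H$.*

*Proof* Let $\eta=10^{-6}$, $K=K(\theta,\eta)$, $c=\min\{1/64,\eta/K\}$ and $\lambda=cS_n$. We use induction on $n$.

If some $\beta_k\ge\lambda$, as happens for $n=1$, take $x_k=u$ and use (5). Otherwise $\beta_k^{1/\gamma}<\sigma_n/8$ for all $k$. We can then split the list into three consecutive parts, each contributing at least $\sigma_n/4$ to $\sigma_n$. By (17), each part provides steps for the operator $B$ in (16), and the quantity $S$ formed from these steps is at least $S_n/16$. Put $d=\|u-\bar z\|$.

Apply the induction hypothesis to $B$ and the first part, starting from $u$. It gives $(y_0,b_0)\in B$ with $\|y_0-\bar z\|\le3d$ and $\lambda\|b_0\|\le48d$. Lemma 5, applied to the second part, then gives $\bar y$ with
$$\|\bar y-\bar z\|^2\le(144\eta+36Kc)\,d^2\le(d/48)^2.$$
Finally, apply the induction hypothesis to $B$ and the third part, starting from $\bar y$. We obtain $(y,b)\in B$ with $16\|y-\bar z\|+\lambda\|b\|\le d$.

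The corresponding pair $(y,a)\in A$ satisfies $\lambda a=\lambda b-(y-u)$. By (5),
$$\|y-z\|+\lambda\|a\|\le2\|y-\bar z\|+\lambda\|b\|+\|\bar z-z\|+\|\bar z-u\|\le3\|u-z\|.\qquad\square$$

**Theorem 3** *Let $\{\beta_n\}\subset(0,\infty)$ be arbitrary. There are coefficients in (3) and nondecreasing indices $k(n)\le n$, depending only on $\theta$ and $\{\beta_n\}$, such that for every $A\in\mathcal A_\theta$ with $F\ne\emptyset$, every $u\in H$ and every $n$,*
$$\|a_{k(n)}\|\le\frac{C(\theta)}{S_n}\|u-P_Fu\|,\qquad\|y_{k(n)}-P_Fu\|\le3\|u-P_Fu\|.$$
*If (C3) holds, then $y_{k(n)}$ converges strongly to $P_Fu$.*

*Proof* Put $n_0=0$ and $n_1=1$. Let $n_{i+1}$ be the first index with $\sigma_{n_{i+1}}\ge2\sigma_{n_i}$. If there is none, put $n_{i+1}=\infty$ and skip all steps after $n_i$. Let $S^{(i)}$ be the quantity $S$ in (4) formed from the block $n_{i-1}<k\le n_i$. Then
$$S^{(i)}\ge(\sigma_{n_i}/2)^\gamma\ge S_n/16\qquad(n_i\le n<n_{i+1}). \tag{18}$$

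Set $w_0=u$. We use the $i$th block to compute an iterate $w_i$ satisfying
$$w_i=J_{\lambda_i}(u+e_i),\qquad\lambda_i\ge cS^{(i)}/6,\qquad\|e_i\|\le\tfrac12\|w_{i-1}-J_{\lambda_i}u\|. \tag{19}$$
If the block contains a step $\beta_k\ge cS^{(i)}/6$, take $\lambda_i=\beta_k$ and $e_i=0$. Otherwise take $\lambda_i=cS^{(i)}/6$, and apply Theorem 2, through (17), to $B=A+\lambda_i^{-1}(I-u)$ with starting point $w_{i-1}$. It gives $(w_i,b)\in B$ with $6\lambda_i\|b\|\le3\|w_{i-1}-J_{\lambda_i}u\|$, so (19) holds with $e_i=\lambda_ib$.

For $n_i\le n<n_{i+1}$, let $k(n)$ be the index of the iterate $w_i$. Put $p=P_Fu$ and $d=\|u-p\|$. By (19),
$$\|w_i-p\|\le\tfrac12\|w_{i-1}-p\|+\tfrac32\|J_{\lambda_i}u-p\|. \tag{20}$$
Since $\|J_{\lambda_i}u-p\|\le d$, induction gives $\|w_i-p\|\le3d$ and $\|e_i\|\le2d$. By (5),
$$\lambda_i\|a_{k(n)}\|=\|u+e_i-w_i\|\le\|u+e_i-p\|\le3d.$$
In view of (18), the residual estimate holds with $C=288/c$.

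Under (C3) we have $\lambda_i\to\infty$, so $J_{\lambda_i}u\to p$. Then (20) gives $w_i\to p$. □

We turn to the converse. Its proof is a Bernstein–Walsh argument, cf. [16].

**Theorem 4** *Assume that $\dim H=\infty$, and let $S>0$. There are a linear operator $A\in\mathcal A_\theta$ with $F=\{0\}$ and a unit vector $u$ with the following property. For any process (3) and any $n$ with $S_n\le S$, every $z\in u+\operatorname{span}\{a_1,\dots,a_n\}$ satisfies*
$$\|z\|\ge\frac13,\qquad\text{and}\qquad\|Az\|\ge\frac1{48S}\ \text{ if }z\in D(A).$$

*Proof* Let $\Gamma=\{re^{\pm i\theta}:r\ge0\}$ and $r_0=1/(16S)$. For $\zeta\notin\Gamma$, let $\nu_\zeta$ be the harmonic measure at $\zeta$ of its component of $\mathbb C\setminus\Gamma$. Let $\nu$ be the average of $\nu_\zeta$ over the circle $|\zeta|=r_0$. It is a probability measure on $\Gamma$ without atoms.

Regard $H_0=L^2(\nu;\mathbb C)$ as a real Hilbert space. Let $A$ be multiplication by $\zeta$, and let $u=1$. This operator is maximal monotone, injective and $\theta$-sectorial. Embed $H_0$ in $H$ and extend $A$ by the identity on $H_0^\perp$. By Lemma 1, $A\in\mathcal A_\theta$.

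Let $\mathcal R_k$ be the space of functions $Q(\zeta)/\prod_{j=1}^k(1+\beta_j\zeta)$, where $Q$ is a real polynomial of degree at most $k$. Since $a_k=\zeta x_k/(1+\beta_k\zeta)$, induction shows that $a_k\in\mathcal R_k$ and $a_k(0)=0$. Thus $z\in\mathcal R_n$ and $z(0)=1$.

Put $\beta_0=S$, and let $f$ be either $z$ or $\zeta z/(1+\beta_0\zeta)$. The map $\zeta\mapsto(-\zeta)^{1/\gamma}$ sends the exterior of the sector $|\arg\zeta|\le\theta$ onto the right half-plane. On this exterior define
$$b(\zeta)=\prod_{k=0}^n\frac{1-(-\beta_k\zeta)^{1/\gamma}}{1+(-\beta_k\zeta)^{1/\gamma}}.$$
Then $fb$ is bounded and holomorphic there, and $|b|=1$ on $\Gamma$. The numbers $\delta_k=(\beta_kr_0)^{1/\gamma}$ have sum at most $2\cdot16^{-1/\gamma}\le1/2$. So for $|\zeta|=r_0$,
$$|b(\zeta)|\ge\prod_k\frac{1-\delta_k}{1+\delta_k}\ge\frac{1-\sum\delta_k}{1+\sum\delta_k}\ge\frac13.$$

Inside the sector, $f$ itself is bounded and holomorphic. By subharmonicity, $|f(\zeta)|\le3\int|f|\,d\nu_\zeta$ almost everywhere on the circle. Since $f$ has no pole in the closed disc, Cauchy's formula gives
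$$|f(0)|\le3\|f\|,\qquad r_0|f'(0)|\le3\|f\|.$$
For the first choice of $f$, this yields $\|z\|\ge1/3$. For the second, it yields $\|Az\|\ge\|f\|\ge r_0/3$. □

**Theorem 5** *Assume that $\dim H=\infty$. For $\theta\in[0,\pi/2]$ and any $\{\beta_n\}\subset(0,\infty)$, the following statements are equivalent.*

(i) *$\sum_{n=1}^\infty\beta_n^{\pi/(2\pi-2\theta)}=\infty$.*

(ii) *There are fixed coefficients in (3) and fixed indices $k(n)\le n$ such that $y_{k(n)}\to P_Fu$ strongly for every $A\in\mathcal A_\theta$ with $F\ne\emptyset$ and every $u\in H$.*

(iii) *For each linear $A\in\mathcal A_\theta$ and each $u\in H$, there are a process (3) and points $z_n\in u+\operatorname{span}\{a_1,\dots,a_n\}$ having a weak cluster point in $F$.*

*Proof* Theorem 3 gives (i) ⇒ (ii), and (ii) ⇒ (iii) is immediate. If (i) fails, apply Theorem 4 with $S=\sup S_n$. The closure of $u+\operatorname{span}\{a_1,a_2,\dots\}$ is weakly closed and lies at distance at least $1/3$ from $F=\{0\}$. So (iii) fails. □

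*Remark 1* Condition (i) is invariant under rearrangement. Thus the order of the steps has no effect on the existence of a convergent algorithm, although nonlinear resolvents do not commute. By Theorems 2 and 4, reordering a finite list changes the optimal residual by at most a factor depending on $\theta$.

*Remark 2* For fixed $n$ and prescribed steps, the residual bound of Theorem 4 extends to all deterministic algorithms, by the rotation argument of Nemirovsky [13]. Let $A_0$ be the multiplication operator on $H_0$, and let $\mathcal K_k=\{f\in\mathcal R_k:f(0)=0\}$. Start the algorithm at $0$ on
$$Ax=OA_0(O^*x+1)+x-OO^*x,$$
where $O:H_0\to H$ is a linear isometry. The only zero of $A$ has norm $1$.

Build $O$ as the algorithm runs, sending $\mathcal K_k\ominus\mathcal K_{k-1}$ to vectors orthogonal to the first $k$ queries. The $k$th answer then depends only on $O|_{\mathcal K_k}$. At the end, send $H_0\ominus\mathcal K_n$ to vectors orthogonal to all queries and to the output $z$. Then $O^*z\in\mathcal K_n$, so the proof above gives $\|Az\|\ge1/(48S)$ whenever $z\in D(A)$.

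*Remark 3* The algorithms use exact resolvents and long memory, and their constants are very large. They determine what is attainable, and we make no claim about their practical efficiency.

*Example 1* Let $\beta_n=((n+1)\ln(n+1))^{-\gamma}$. If any $N$ of these steps are replaced by the smallest among them, their contribution to (C3) drops below $1/\ln(N+1)$. So estimates for equal steps give no useful bound here. Nevertheless, Theorem 3 gives strong convergence for every rearrangement of $\{\beta_n\}$. In the given order, the residual is $O((\ln\ln n)^{-\gamma})$.

## 4 The case when A is cyclically monotone or angle-bounded

For an integer $m\ge2$, an operator is *$m$-cyclically monotone* if
$$\sum_{j=1}^m\langle a_j,y_j-y_{j+1}\rangle\ge0$$
for all $(y_j,a_j)\in A$, where $y_{m+1}=y_1$. Subdifferentials have this property for every $m$. Following Brézis and Browder [5], $A$ is *angle-bounded* with constant $\kappa$ if
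$$\langle a_1-a_3,y_3-y_2\rangle\le\kappa\langle a_1-a_2,y_1-y_2\rangle$$
for any three pairs in its graph. For linear maps, the relation between cyclic monotonicity and sectors is due to Asplund [2].

**Lemma 6** *Let $A$ be maximal monotone.*

(i) *If $A$ is $m$-cyclically monotone, then $A\in\mathcal A_{\pi/m}$.*

(ii) *If $A$ is a subdifferential, then $A\in\mathcal A_0$.*

(iii) *If $A$ is angle-bounded with constant $\kappa>1/4$, then $A\in\mathcal A_\theta$, where $\tan\theta=\sqrt{4\kappa-1}$.*

*Proof* The defining inequalities hold for $I$. They are preserved by inversion, positive linear combinations, translation, compression to subspaces and pointwise limits. They therefore pass to the Lipschitz map $A_\delta=(A^{-1}+\delta I)^{-1}$, which sends $y_j+\delta a_j$ to $a_j$.

Let $E=\operatorname{span}\{y_j,a_j\}$, and let $T$ be a mollification of $P_EA_\delta|_E$. Then $T$ approximates the given pairs, and every derivative $N=T'(x)$ inherits the defining inequalities. It remains to verify (6).

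For $m=2$, this is monotonicity. For $m\ge3$, apply the cyclic inequality to $y_j=v\cos(2\pi j/m)+w\sin(2\pi j/m)$. It gives
$$\sin\frac{2\pi}m\,\big(\langle Nv,w\rangle-\langle Nw,v\rangle\big)\le\Big(1-\cos\frac{2\pi}m\Big)\big(\langle Nv,v\rangle+\langle Nw,w\rangle\big).$$
Exchanging $v$ and $w$ proves (6) with $\theta=\pi/m$. For (ii), let $m\to\infty$.

For (iii), the choice $(y_1,y_2,y_3)=(v,-v,w)$ gives
$$\langle Nv,w\rangle-\langle Nw,v\rangle\le\tan^2\theta\,\langle Nv,v\rangle+\langle Nw,w\rangle.$$
Replace $v$ by $v/\sqrt{\tan\theta}$ and $w$ by $w\sqrt{\tan\theta}$, and then exchange $v$ and $w$. □

**Theorem 6** *Assume that $\dim H=\infty$ and $m\ge2$. Statement (ii) of Theorem 5 holds for the class of $m$-cyclically monotone maximal monotone operators if and only if*
$$\sum_{n=1}^\infty\beta_n^{m/(2m-2)}=\infty.$$
*It holds for the class of subdifferentials of proper, convex, lower semicontinuous functions if and only if $\sum\sqrt{\beta_n}=\infty$.*

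*Proof* Sufficiency follows from Lemma 6 and Theorem 3. For necessity, we check that the operator of Theorem 4 lies in the stated class.

For $\theta=0$ it is nonnegative and self-adjoint, hence a subdifferential. For $\theta=\pi/m$, the discrete Fourier transform reduces the cyclic inequality for multiplication by $\zeta$ to
$$\operatorname{Re}\big[\zeta(1-e^{2\pi il/m})\big]\ge0\qquad(1\le l<m).$$
This holds because $|\arg\zeta|\le\pi/m$ and $|\arg(1-e^{2\pi il/m})|\le\pi/2-\pi/m$. □

*Example 2* For $\beta_n=n^{-s}$, the condition of Theorem 6 becomes $s\le2-2/m$. For $m=3$, the steps $\beta_n=n^{-4/3}$ thus admit a strongly convergent algorithm, although they are summable and (1) fails for every choice of $\alpha_n$. For the steps $\beta_n=1/n$ of Example 1 in [4], the optimal residual has order $1/\ln n$ if $m=2$, and order $n^{-(1-2/m)}$ if $m\ge3$.

**Corollary 1** *Let $A=\partial\varphi$, where $\varphi$ is proper, convex and lower semicontinuous and has a minimizer. The process of Theorem 3 with $\theta=0$ satisfies*
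$$\varphi(y_{k(n)})-\min\varphi\le\frac{3C(0)\,\|u-P_Fu\|^2}{\big(\sum_{k\le n}\sqrt{\beta_k}\big)^2}.$$
*If $\sum\sqrt{\beta_n}=\infty$, then $y_{k(n)}$ converges strongly to the minimizer nearest to $u$, and the left-hand side is $o\big((\sum_{k\le n}\sqrt{\beta_k})^{-2}\big)$.*

*Proof* By convexity, the left-hand side is at most $\|a_{k(n)}\|\,\|y_{k(n)}-P_Fu\|$. Apply Theorem 3. □

The first estimate has the same order as Güler's [7], and here it comes together with strong convergence. By comparison, the estimates in Theorem 7 of [4] have the denominator $\sum_{k\le n}\beta_k$.
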